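\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Qo}{\mathcal{Q}_0}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\dpr}{d_{\mathrm{Pr}}}
\DeclareMathOperator{\dist}{dist}
\newcommand{\step}[1]{\medskip\noindent\underline{Step #1}\quad}

\begin{document}
\title{Testing the Solvability of Linear Inequalities:\\ A Short Proof of Uniform Validity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goff and Mbakop (2025) proposed bootstrap tests of the hypothesis that a linear system with estimated coefficients has a solution. Their main theorems, one for a known and one for an estimated coefficient matrix, assert uniform size control and pointwise consistency of the bootstrap. This paper proves both theorems, under the original assumptions, by one short argument. The test statistic is bounded from above, and its bootstrap version from below, by the same nonrandom homogeneous function. Farkas' lemma disposes of the degenerate case, and a change of variables in a Gaussian integral supplies the anti-concentration. The argument also fills a gap in the original proof for an estimated matrix.
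\end{abstract}

\section{Introduction}

In a partially identified model, deciding whether a parameter value is compatible with the distribution $Q$ of the data often comes down to testing
\begin{equation}\label{null}
H_0:\quad b(Q)\le A(Q)\eta\quad\text{for some }\eta\in\R^d,
\end{equation}
where some entries of $A(Q)\in\R^{p\times d}$ and $b(Q)\in\R^p$ are estimated. \citet{GM} (GM) test \eqref{null} by comparing the value of a linear program (LP) with a bootstrap critical value. Their Theorems 4.9 (known $A$) and 4.19 (estimated $A$) state that the tests control size uniformly, however many known constraints there are and even if the asymptotic variance is singular. The theorems also state that the bootstrap is pointwise consistent, provided, when $A$ is estimated, that the system has a unique solution.

Uniformity is delicate for three reasons. The bootstrap maximizes over a set that is random and need not converge along a drifting sequence of distributions. The Gaussian approximation to the statistic may collapse to zero. And when it does not collapse, one must still exclude a concentration of mass near the critical value.

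In this paper, we meet each difficulty with an elementary observation. First, take the population version of the bootstrap's feasible set and halve its tolerances. Up to a negligible rescaling, this nonrandom set contains the optimizer of the sample LP and is contained in the bootstrap's feasible set. Its support function therefore bounds the statistic from above and the bootstrap from below. Second, tighten the estimated inequalities slightly. If the tightened system is solvable, then with high probability so is the sample system, and the test does not reject. If it is not, Farkas' lemma places a point of nonvanishing variance in the nonrandom set. Third, the sublevel sets of a support function at positive levels are dilates of one another, and dilating a subset of $\R^k$ by $t\ge1$ multiplies its standard Gaussian measure by at most $t^k$.

The device of comparing an estimated set of nearly binding constraints with a nonrandom one is borrowed from the analysis of intersection bounds in \citet{CLR}, and the dilation inequality is folklore. Section \ref{secComp} lists what we keep from GM. Other tests for a known matrix are due to \citet{ARP}, \citet{CS} and \citet{FSST}, and for an estimated matrix to \citet{CSS} and \citet{BPSSTT}. \citet{BM} modify the GM test to conduct inference on the value of an LP. These papers analyze different procedures, and the only earlier proof of GM's theorems that we know of is their own.

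Section \ref{secTP} recalls the tests. Section \ref{secAV} states the assumptions and theorems and compares the two proofs. The proof is in Appendix \ref{appProof}, and its one lemma is proved in Appendix \ref{appAux}.

\subsection{Notation}

Vector inequalities and positive parts $(x)_+$ are componentwise. We write $\|\cdot\|$ for the Euclidean norm, treating matrices as vectors, and $\dist$ for Euclidean distance. The rows of $M$ indexed by $F$ form the matrix $M_F$. For a $p\times(d+1)$ matrix $z=[z_A\ \ z_b]$ and $\eta\in\R^d$, we set
\[
z(\eta):=z_b-z_A\eta .
\]
The law of $X$ is $\Law(X)$, the Prohorov distance is $\dpr$, and ``w.p.a.1'' means with probability approaching one.

\section{Testing Procedures}\label{secTP}

Let $[\hat A\ \ \hat b]$ be an estimator computed from a sample $\W$ of size $N$. Put $\xi=\sqrt N\,[\hat A-A\ \ \ \hat b-b]$, and let $\zeta^*$ be a bootstrap version of $\xi$. Denote by $\Sigma(Q)$ the asymptotic variance of $\xi$, by $\sigma_{ij}$ the asymptotic standard deviation of $\xi_{ij}$, and by $\hat\sigma_{ij}$ its estimator. Known entries are neither estimated nor resampled, so $\xi_{ij}=\zeta^*_{ij}=\sigma_{ij}=\hat\sigma_{ij}=0$ at such entries. The vectors $\omega,\hat\omega\in\R^p$ are given by $\omega_i=\max_j\sigma_{ij}$ and $\hat\omega_i=\max_j\hat\sigma_{ij}$; they are the diagonals of GM's normalizing matrices. The tolerances are $\epsilon_j=\kappa_{jN}/\sqrt N$ for $j=1,2,3$, where $\kappa_{jN}\to\infty$ and $\kappa_{jN}=o(\sqrt N)$.

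Both tests use the statistic
\begin{equation}\label{stat}
\hat T_N=\max\{\hat b^\top\lambda\mid\lambda\ge0,\ \hat A^\top\lambda=0,\ \hat\omega^\top\lambda\le1\}.
\end{equation}
They reject when $\sqrt N\hat T_N>\hat c_N(1-\alpha)$, where $\hat c_N(1-\alpha)=\inf\{u\mid P(v^*\le u\mid\W)\ge1-\alpha\}$ and $v^*$ is defined as follows.

\subsection{Known coefficient matrix}

Here $\hat A=A$, and $v^*$ is the maximum of $\lambda^\top\zeta_b^*$ over the feasible points of \eqref{stat} that satisfy $\hat b^\top\lambda\ge\hat T_N-\epsilon_2$.

\subsection{Estimated coefficient matrix}

Let $\hat\eta$ be the point of least norm in $\hat S=\{\eta\mid\hat b-\hat A\eta\le(\hat T_N+\epsilon_3)\hat\omega\}$. Then
\begin{equation}\label{boot}
v^*=\max_{\lambda\in\hat\Delta}\lambda^\top\zeta^*(\hat\eta),\qquad
\hat\Delta=\{\lambda\ge0\mid\hat\omega^\top\lambda\le1,\ \|\hat A^\top\lambda\|_\infty\le\epsilon_1,\ \hat b^\top\lambda\ge\hat T_N-\epsilon_2\}.
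\end{equation}
When $A$ is known, $\zeta^*(\eta)=\zeta_b^*$ for every $\eta$. Hence \eqref{boot} covers both tests under the convention, used from now on, that \emph{$\epsilon_1=0$ when $A$ is known}.

\section{Uniform asymptotic validity}\label{secAV}

Let $\Qo$ be a class of distributions satisfying \eqref{null}. The system may vary with $N$, and all bounds below are uniform in $N$. The first three assumptions are common to the two tests.

\begin{assumption}\label{assDim}
At most $k$ entries of $[A\ \ b]$ are estimated, where $k$ does not depend on $N$.
\end{assumption}

\begin{assumption}\label{assEst}
There are constants $0<\underline\sigma<\bar\sigma$ such that $\sigma_{ij}\in[\underline\sigma,\bar\sigma]$ for every estimated entry and every $Q\in\Qo$. Moreover, uniformly over $Q\in\Qo$,
\[
\dpr\bigl(\Law(\xi),\mathcal N(0,\Sigma)\bigr)\to0,\quad
\dpr\bigl(\Law(\zeta^*\mid\W),\mathcal N(0,\Sigma)\bigr)\xrightarrow{p}0,\quad
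\max_{i,j}|\hat\sigma_{ij}-\sigma_{ij}|\xrightarrow{p}0 .
\]
\end{assumption}

Let $\eta_Q$ be the point of least norm in $S=\{\eta\mid b\le A\eta\}$, and let $V$ be the variance of $\zeta(\eta_Q)$, where $\zeta\sim\mathcal N(0,\Sigma)$. For known $A$, this is the asymptotic variance of $\hat b$. The population version of \eqref{stat} has feasible set
\[
\D=\{\lambda\ge0\mid A^\top\lambda=0,\ \omega^\top\lambda\le1\}.
\]
On $\D$ we have $b^\top\lambda\le\eta_Q^\top A^\top\lambda=0$, so its set of optimizers is $\Delta_0=\{\lambda\in\D\mid b^\top\lambda\ge0\}$.

\begin{assumption}\label{assVar}
For some $\rho>0$ and every $Q\in\Qo$, the inequality $\lambda^\top V\lambda\ge\rho$ holds (i) at some point of $\Delta_0$, if $\Delta_0\ne\{0\}$; (ii) at every nonzero extreme point of $\D$, if $\Delta_0=\{0\}$.
\end{assumption}

\subsection{Known coefficient matrix}

GM's Assumptions 4.1--4.3, 4.5 and 4.7 imply the three above, so the next result contains their Theorem 4.9.

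\begin{theorem}\label{thmK}
Let $A$ be known, and let Assumptions \ref{assDim}--\ref{assVar} hold. For every $\alpha\in(0,1/2)$,
\begin{equation}\label{size}
\limsup_{N\to\infty}\ \sup_{Q\in\Qo}Q\bigl(\sqrt N\hat T_N>\hat c_N(1-\alpha)\bigr)\le\alpha .
\end{equation}
In addition, under each fixed $Q\in\Qo$,
\begin{equation}\label{cons}
\dpr\bigl(\Law(\sqrt N\hat T_N),\Law(v^*\mid\W)\bigr)\xrightarrow{p}0 .
\end{equation}
\end{theorem}

\begin{remark}
As in GM's proofs, fixing $Q$ in \eqref{cons} includes fixing the system $(A,b)$. This reading is forced. Consider the system $\mu_1\le\eta$, $\mu_2\le0$, $\eta=N^{-1/2}$, where only $\mu=0$ is estimated and $\sqrt N\hat\mu=(\xi_1,\xi_2)$ is standard normal. Then $\sqrt N\hat T_N=\max\{0,\xi_1-1,\xi_2\}$, whereas $v^*=\max\{0,\zeta_1^*,\zeta_2^*\}$ w.p.a.1. No such restriction applies to \eqref{size}.
\end{remark}

\subsection{Estimated coefficient matrix}

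For an estimated matrix, GM add a bound on $\eta_Q$ and on the following condition number.

\begin{definition}
For a matrix $M\neq0$, let $\Lambda(M)$ be the largest value of $1/\lambda_{\min}(M_FM_F^\top)$ over the sets $F$ of rows that form a basis of the row space of $M$. Here $\lambda_{\min}$ is the smallest eigenvalue. Put $\Lambda(0)=0$.
\end{definition}

\begin{assumption}\label{assCond}
Both $\Lambda(A(Q))$ and $\|\eta_Q\|$ are bounded over $Q\in\Qo$.
\end{assumption}

GM's Assumptions 4.12--4.15, 4.17 and 4.18 imply our four, so the next result contains their Theorem 4.19.

\begin{theorem}\label{thmE}
Let $A$ be estimated, and let Assumptions \ref{assDim}--\ref{assVar} and \ref{assCond} hold. Then \eqref{size} holds for every $\alpha\in(0,1/2)$. In addition, \eqref{cons} holds under each fixed $Q\in\Qo$ for which $S=\{\eta_Q\}$.
\end{theorem}

\subsection{Comparison to the proof of \citet{GM}}\label{secComp}

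GM prove the two theorems separately. They compare $\hat\Delta$ with the optimizers of a whole family of perturbed LPs, and then introduce an independent copy of the sample and a coupling. Their argument rests on seven supporting results: an anti-concentration proposition built on a density bound for Gaussian suprema, two limit theorems for LP values, lemmas on nearly optimal points, on perturbed extreme points and on minimax values, and the error bound of \citet{H}.

The proof below needs only the last of these, which takes a few lines (Lemma \ref{hoff}). The nonrandom set replaces the perturbed LPs, the second sample and the coupling. The tightened system replaces the perturbation of extreme points, and dilation replaces the density bound. From GM we keep inequality \eqref{weak}, which they derive from a saddle point property, the rescaling of multipliers, the projection argument for $\hat\eta$ in Step 2, the uses of Hoffman's bound in Step 5, and its explicit constant.

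The tightened system also repairs one step. For estimated $A$ and $\Delta_0=\{0\}$, Step 3 of GM's proof takes Assumption \ref{assVar} to give $\lambda^\top V\lambda\ge\rho$ for \emph{all} $\lambda\ge0$ with total weight at least one on the estimated rows. This does not follow. Let $b=(1,1)^\top$ and $A=(a,1-a)^\top$, where only $a=1/2$ is estimated. Then $\D=\{0\}$, so the assumption holds vacuously, but $\lambda^\top V\lambda=0$ at $\lambda=(1,1)^\top$. Step 3 below uses the assumption only as stated.

\section{Conclusion}

The validity of both GM tests follows from a comparison with one nonrandom support function. The known constraints affect the shape of this function, but not its homogeneity, the bound on its Lipschitz constant, or the number of its arguments. This is why they can be arbitrarily numerous. The argument does use the bound on the number of estimated entries, and we have not addressed the case in which that number grows.

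\appendix
\section{Proofs of Theorems \ref{thmK} and \ref{thmE}}\label{appProof}

\begin{proof}
We prove the two theorems together. For \eqref{size}, it suffices to bound the limiting rejection probability along an arbitrary sequence $Q=Q_N\in\Qo$. Fix one. The symbols $P$, $o_p$ and $O_p$ refer to the joint law of the sample and the bootstrap draw. If $R=o_p(1)$, Markov's inequality gives $P(|R|>\delta\mid\W)=o_p(1)$ for every $\delta>0$, so such remainders are also negligible conditionally.

Let $E$ be the space of $p\times(d+1)$ matrices that vanish at the known entries, and let $U$ be the set of rows with an estimated entry. Both $\dim E$ and $|U|$ are at most $k$. The vectors $\omega$, $\hat\omega$ and $z(\eta)$, $z\in E$, vanish outside $U$, and $\omega_i\in[\underline\sigma,\bar\sigma]$ on $U$. Let $\hat r$ be the least $r\ge1$ with $\omega/r\le\hat\omega\le r\omega$. By Assumptions \ref{assDim} and \ref{assEst},
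\[
\|\xi\|=O_p(1),\qquad\|\zeta^*\|=O_p(1),\qquad\hat r\xrightarrow{p}1 .
\]
We may therefore work on the event $\hat r\le2$. On it, $\hat\Delta$ and the feasible set of \eqref{stat} lie in $B=\{\lambda\ge0\mid\omega^\top\lambda\le2\}$, and every $\lambda\in B$ has $\|\lambda_U\|\le2/\underline\sigma$. We repeatedly use the identity
\begin{equation}\label{id}
\hat b-\hat A\eta=b-A\eta+\xi(\eta)/\sqrt N .
\end{equation}

Define a nonrandom set, and a nonrandom function on $E$, by
\begin{equation}\label{DN}
\begin{gathered}
\Delta_N=\{\lambda\ge0\mid\omega^\top\lambda\le1,\ \|A^\top\lambda\|_\infty\le\epsilon_1/2,\ b^\top\lambda\ge-\epsilon_2/2\},\\
g_N(z)=\sup_{\lambda\in\Delta_N}\lambda^\top z(\eta_Q).
\end{gathered}
\end{equation}
Note that $0\in\Delta_0\subseteq\Delta_N\subseteq B$. The functions $g_N$ are positively homogeneous. They are Lipschitz uniformly in $N$, because either $\eta_Q$ is bounded ($A$ estimated) or $z(\eta_Q)=z_b$ ($A$ known).

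Steps 1--4 prove \eqref{size}, and Step 5 proves \eqref{cons}.

\step{1} We show that, up to the factor $\hat r$, the set $\Delta_N$ contains the sample optimizer and is contained in $\hat\Delta$. If $\lambda$ is feasible in \eqref{stat}, then \eqref{id} gives $\hat b^\top\lambda=\lambda^\top(\hat b-\hat A\eta_Q)\le\lambda^\top\xi(\eta_Q)/\sqrt N$. So the LP is bounded and has an optimizer $\hat\lambda$, and
\begin{equation}\label{weak}
0\le\sqrt N\hat T_N\le\hat\lambda^\top\xi(\eta_Q)=O_p(1).
\end{equation}
The quantities $\|(\hat A-A)^\top\lambda\|_\infty$ and $|(\hat b-b)^\top\lambda|$ are also $O_p(N^{-1/2})$, uniformly on $B$. Hence, w.p.a.1,
\begin{equation}\label{half}
\|(\hat A-A)^\top\lambda\|_\infty\le\epsilon_1/2\quad\text{and}\quad|(\hat b-b)^\top\lambda|+\hat T_N\le\epsilon_2/2\quad\text{for all }\lambda\in B .
\end{equation}
(For known $A$ the first inequality reads $0\le0$.) On this event, comparing the constraints in \eqref{stat}, \eqref{boot} and \eqref{DN} by the triangle inequality gives
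\begin{equation}\label{incl}
\hat\lambda/\hat r\in\Delta_N\qquad\text{and}\qquad\Delta_N/\hat r\subseteq\hat\Delta .
\end{equation}

\step{2} We show that
\begin{equation}\label{sand}
\sqrt N\hat T_N\le g_N(\xi)+o_p(1)\qquad\text{and}\qquad v^*\ge g_N(\zeta^*)-o_p(1).
\end{equation}
Both bounds follow from \eqref{weak} and \eqref{incl} once we know that $\|\zeta^*(\hat\eta)-\zeta^*(\eta_Q)\|=o_p(1)$. This is trivial for known $A$. For estimated $A$, we check that $\|\hat\eta-\eta_Q\|=o_p(1)$.

By \eqref{id}, each $\eta\in\hat S$ satisfies $b-A\eta\le(\hat T_N+\epsilon_3)\hat\omega-\xi(\eta)/\sqrt N$. Lemma \ref{hoff} and Assumption \ref{assCond} then give
\begin{equation}\label{near}
\dist(\eta,S)\le o_p(1)\,(1+\|\eta\|)\quad\text{uniformly in }\eta\in\hat S .
\end{equation}
Also $\xi(\eta_Q)\le\kappa_{3N}\hat\omega$ w.p.a.1, in which case $\eta_Q\in\hat S$ and $\|\hat\eta\|\le\|\eta_Q\|$. Thus the projection $\bar\eta$ of $\hat\eta$ on $S$ satisfies $\|\bar\eta-\hat\eta\|=o_p(1)$. Since $\eta_Q$ is the projection of the origin on the convex set $S$, we get $\|\bar\eta-\eta_Q\|^2\le\|\bar\eta\|^2-\|\eta_Q\|^2\le o_p(1)$, as required.

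\step{3} We reduce to the case in which
\begin{equation}\label{var}
\lambda^\top V\lambda\ge\rho\quad\text{for some }\lambda\in\Delta_N .
\end{equation}
Put $b'=b+\epsilon_2\omega/2$, and split the indices $N$ into two subsequences according to whether the tightened system $b'\le A\eta$ is solvable.

Suppose that it is, and let $\eta'$ be the solution nearest to $\eta_Q$. For estimated $A$, Lemma \ref{hoff} gives $\|\eta'-\eta_Q\|\le\Lambda(A)^{1/2}\epsilon_2\|\omega\|/2\to0$, and for known $A$ we have $\xi(\eta')=\xi_b$. Either way $\|\xi(\eta')\|=O_p(1)$, so by \eqref{id},
\[
\sqrt N(\hat b-\hat A\eta')\le\xi(\eta')-\kappa_{2N}\,\omega/2\le0\quad\text{w.p.a.1}.
\]
The sample system is then solvable, so $\hat T_N=0$. As $0\in\hat\Delta$, the critical value is nonnegative and the test does not reject. This settles the first subsequence.

Suppose that it is not. By Farkas' lemma, $\lambda^\top b'$ is positive somewhere on $\D$. It is at most $\epsilon_2/2$ on $\D$, a polyhedron that contains no line, so it attains its maximum at an extreme point $\lambda\ne0$. There $b^\top\lambda>-\epsilon_2\omega^\top\lambda/2\ge-\epsilon_2/2$. Thus $\Delta_N$ contains a nonzero extreme point of $\D$, as well as all of $\Delta_0$, and either part of Assumption \ref{assVar} yields \eqref{var}.

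\step{4} We bound the rejection probability under \eqref{var}. Let $G=g_N(\zeta)$, where $\zeta\sim\mathcal N(0,\Sigma)$. Write $\zeta=LX$, where $L$ is linear and $X$ is standard normal on $\R^k$ with density $\varphi$. For $u>0$, let $C=\{x\mid g_N(Lx)\le u\}$. By homogeneity, for $t\ge1$,
\begin{equation}\label{dil}
P(G\le tu)=\int_{tC}\varphi(x)\,dx=t^k\int_C\varphi(tx)\,dx\le t^kP(G\le u).
\end{equation}

Fix $\beta\in(\alpha,1/2)$ and $\theta>1$, and let $q=q_N$ be the $(1-\beta)$-quantile of $G$. By \eqref{var}, $G$ is bounded below by a centered normal variable of variance at least $\rho$. Hence $q\ge\sqrt\rho\,\Phi^{-1}(1-\beta)>0$, where $\Phi$ is the standard normal distribution function, and the gaps between $q/\theta^2$, $q/\theta$ and $q$ are bounded away from zero.

An $\ell$-Lipschitz map multiplies Prohorov distances by at most $\max\{\ell,1\}$. By Assumption \ref{assEst}, the laws $\Law(g_N(\xi))$ and $\Law(g_N(\zeta^*)\mid\W)$ are therefore within $o(1)$ and $o_p(1)$ of $\Law(G)$. The gaps absorb these errors and the remainders in \eqref{sand}, so that
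\begin{align*}
P(v^*\le q/\theta\mid\W)&\le P(G<q)+o_p(1)\le1-\beta+o_p(1),\\
P(\sqrt N\hat T_N\le q/\theta)&\ge P(G\le q/\theta^2)-o(1)\ge\theta^{-2k}(1-\beta)-o(1),
\end{align*}
where the last inequality is \eqref{dil}. Since $1-\beta<1-\alpha$, the first line gives $\hat c_N(1-\alpha)\ge q/\theta$ w.p.a.1. By the second line, the rejection probability is then at most $1-\theta^{-2k}(1-\beta)+o(1)$. Letting $N\to\infty$, and then $\theta\downarrow1$ and $\beta\downarrow\alpha$, proves \eqref{size}.

\step{5} Now fix $Q$, with $S=\{\eta_Q\}$ if $A$ is estimated, and let $g_0(z)=\sup_{\lambda\in\Delta_0}\lambda^\top z(\eta_Q)$ for $z\in E$. We show that
\begin{equation}\label{exp}
\sqrt N\hat T_N=g_0(\xi)+o_p(1)\qquad\text{and}\qquad v^*=g_0(\zeta^*)+o_p(1).
\end{equation}
Since $g_0$ is Lipschitz, both laws in \eqref{cons} then approach $\Law(g_0(\zeta))$, the second in probability, and \eqref{cons} follows.

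On the event \eqref{half}, each $\lambda\in\hat\Delta$ satisfies
\[
\lambda\ge0,\qquad\omega^\top\lambda\le\hat r,\qquad\|A^\top\lambda\|_\infty\le2\epsilon_1,\qquad b^\top\lambda\ge-2\epsilon_2 .
\]
Lemma \ref{hoff}, applied to the fixed system that defines $\Delta_0$, gives $\sup_{\lambda\in\hat\Delta}\dist(\lambda,\Delta_0)=o_p(1)$. Together with \eqref{weak}, the inclusion $\hat\lambda\in\hat\Delta$ and Step 2, this proves ``$\le$'' in both parts of \eqref{exp}. For $v^*$, the reverse inequality follows from \eqref{sand}, because $g_N\ge g_0$.

For $\hat T_N$, LP duality in \eqref{stat} provides $\tilde\eta$ with $\hat b-\hat A\tilde\eta\le\hat T_N\hat\omega$. Multiply this by $\lambda\in\Delta_0$. As $\lambda^\top(b-A\tilde\eta)=0$, identity \eqref{id} gives
\[
\sup_{\lambda\in\Delta_0}\lambda^\top\xi(\tilde\eta)\le\hat r\sqrt N\hat T_N=\sqrt N\hat T_N+o_p(1).
\]
For known $A$, the left side is $g_0(\xi)$. For estimated $A$, we have $\tilde\eta\in\hat S$ and $S=\{\eta_Q\}$, so \eqref{near} gives $\|\tilde\eta-\eta_Q\|\le o_p(1)(1+\|\eta_Q\|+\|\tilde\eta-\eta_Q\|)$. Hence $\|\tilde\eta-\eta_Q\|=o_p(1)$, and the left side is $g_0(\xi)+o_p(1)$. This proves \eqref{exp}.
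\end{proof}

\section{Auxiliary lemma}\label{appAux}

The following bound is due to \citet{H}. The constant is GM's, and the proof is the usual projection argument.

\begin{lemma}\label{hoff}
If $\mathcal P=\{y\mid h\le My\}$ is nonempty, then $\dist(x,\mathcal P)\le\Lambda(M)^{1/2}\|(h-Mx)_+\|$ for every $x$.
\end{lemma}

\begin{proof}
Let $x\notin\mathcal P$ have projection $y$ on $\mathcal P$. By the optimality conditions and Carath\'eodory's theorem, $y-x=M_F^\top\mu$, where $\mu\ge0$ and the rows in $F$ are linearly independent and active at $y$. Extending $F$ to a basis of the row space and padding $\mu$ with zeros shows that $\|\mu\|\le\Lambda(M)^{1/2}\|y-x\|$. Therefore
\[
\|y-x\|^2=\mu^\top(h-Mx)_F\le\Lambda(M)^{1/2}\,\|y-x\|\,\|(h-Mx)_+\|.\qedhere
\]
\end{proof}

\begin{thebibliography}{9}
\bibitem[Andrews et~al.(2023)]{ARP}
Andrews, I., Roth, J., and Pakes, A. (2023). Inference for linear conditional moment inequalities. \emph{Review of Economic Studies}, 90:2763--2791.

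\bibitem[Bai et~al.(2026)]{BPSSTT}
Bai, Y., Ponomarev, K., Santos, A., Shaikh, A.~M., Tabord-Meehan, M., and Torgovitsky, A. (2026). Inference for linear systems with unknown coefficients. arXiv:2604.24904.

\bibitem[Budanova and Mbakop(2026)]{BM}
Budanova, S. and Mbakop, E. (2026). Inference on linear programs via feasibility testing. arXiv:2610.25453.

\bibitem[Chernozhukov et~al.(2013)]{CLR}
Chernozhukov, V., Lee, S., and Rosen, A.~M. (2013). Intersection bounds: Estimation and inference. \emph{Econometrica}, 81:667--737.

\bibitem[Cox and Shi(2023)]{CS}
Cox, G. and Shi, X. (2023). Simple adaptive size-exact testing for full-vector and subvector inference in moment inequality models. \emph{Review of Economic Studies}, 90:201--228.

\bibitem[Cox et~al.(2025)]{CSS}
Cox, G., Shi, X., and Shimizu, Y. (2025). Testing inequalities linear in nuisance parameters. arXiv:2510.27633.

\bibitem[Fang et~al.(2023)]{FSST}
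Fang, Z., Santos, A., Shaikh, A.~M., and Torgovitsky, A. (2023). Inference for large-scale linear systems with known coefficients. \emph{Econometrica}, 91:299--327.

\bibitem[Goff and Mbakop(2025)]{GM}
Goff, L. and Mbakop, E. (2025). Testing the solvability of systems of linear inequalities. arXiv:2506.06776. Numbering refers to the revised version with this title.

\bibitem[Hoffman(1952)]{H}
Hoffman, A.~J. (1952). On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards}, 49:263--265.
\end{thebibliography}
\end{document}
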